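\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathcal{E}}
\allowdisplaybreaks

\title{\textbf{Sharp Regret Asymptotics for\\ Online Linear Programming with Batching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Online Linear Programming (OLP) with continuous rewards when the orders arrive in $K$ batches and each decision may wait until its batch closes. Xu, Glynn and Ye proved that the optimal regret is $\Theta(\log K)$ for a single resource. We find the leading constant for any number of resources. Let $H$ be the Hessian of the dual objective at the optimal price, let $\Sigma$ be the covariance of the consumption at that price, and put $\gamma=\frac12\tr(H^{-1}\Sigma)$. When the distribution is known, the optimal regret is $\gamma\log K+o(\log K)$ uniformly in the batch size, and the error is $O(1)$ if the Hessian is H\"older continuous. When the distribution is unknown, re-solving has regret at most $2\gamma\log K+o(\log K)$. For reward densities that are continuous near the acceptance threshold, this factor $2$ is optimal in the local minimax sense. We also determine the order of the optimal regret when only $J$ allocation rules may be used, at adaptively chosen times. In particular, $\Theta(\log K)$ rules are necessary and sufficient for logarithmic regret.
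\end{abstract}

\section{Introduction}
In Online Linear Programming (OLP), a decision maker holds limited stocks of $m$ resources and receives $n$ random orders, each offering a reward for a bundle of resources. The regret of a policy is its expected shortfall from the optimum in hindsight. For continuous rewards and immediate decisions, the optimal regret has order $\log n$ under standard non-degeneracy conditions \cite{Bray}.

Xu, Glynn and Ye \cite{XGY} asked how much is gained when customers can wait. They split the orders into $K$ batches of size $B=n/K$ and allow each decision to be postponed within its batch. For $m=1$ they prove an $\Omega(\log K)$ lower bound. They prove $O(\log K)$ upper bounds when $B$ historical samples are available, or when all consumption vectors lie on at most $m$ linearly independent rays. They leave open the lower bound for $m>1$, the removal of the ray assumption, and the number of updates that logarithmic regret requires.

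Bounds of this kind show that the regret is logarithmic, but they cannot say what is saved by doubling the batch size or by collecting more data. That information is in the coefficient of $\log K$. In this paper we compute the coefficient and settle the three questions above.

\subsection{Main Contributions}
The constant is $\gamma=\frac12\tr(H^{-1}\Sigma)$, defined in Section~\ref{sec:prelim}. Theorem~\ref{thm:lower} shows that, for every $m$, every policy has regret at least $\gamma\log K-o(\log K)$. Theorem~\ref{thm:upper} shows that a re-solving algorithm with $M$ historical samples has regret at most
\begin{equation}\label{eq:headline}
\gamma\left(\log K+\log\frac{M+n}{M+B}\right)+o(\log K).
\end{equation}
The case $M=\infty$ is a known distribution, and there the two bounds meet. The case $M=0$ gives $2\gamma\log K$ with no ray assumption, which proves a conjecture of \cite{XGY}. Both theorems hold under weaker assumptions than those of \cite{XGY}. Their error terms are uniform in $B$ and are $O(1)$ for a H\"older continuous Hessian. The bound \eqref{eq:headline} needs only $O(\log^2K)$ linear programs, rather than $K$.

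The second logarithm in \eqref{eq:headline} is the cost of learning. Theorem~\ref{thm:learn} shows, under a continuity condition on the reward density, that no policy can lower the coefficient in \eqref{eq:headline} throughout a neighborhood of a given distribution. In this sense, not knowing the distribution doubles the regret.

Theorem~\ref{thm:rules} concerns policies that use at most $J\le\log K$ allocation rules before the last batch. Their optimal regret has order $J\min\{K^{1/J},n^{1/(J+1)}\}$, even when the rules are arbitrary and the switching times depend on the history.

\subsection{Related works}
The closest work is \cite{XGY}. Our algorithm is theirs, with a general amount of historical data and an optional sparser update schedule. It descends from the action-history-dependent algorithm of Li and Ye \cite{LiYe}. We take the loss decomposition and the stopped inventory process from these two papers, and the use of empirical processes for dual prices from Bray \cite{Bray}.

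Without batching, Lueker \cite{Lueker} established the order $\log n$ for one resource and Bray \cite{Bray} for several. Ma, Cao, Tsang and Xia \cite{Ma} attain this order with $O(\log n)$ re-solves, and Lyu \cite{Lyu} attains it with a gradient step at every arrival. For the multisecretary problem with known uniform rewards, Bray's exact formula for the one-period regret already displays the coefficient $d_0(1-d_0)/2$, which is $\gamma$ in that example. An exact logarithmic term is also known for the online selection of an increasing subsequence \cite{GS}. To our knowledge, the constants $\gamma$ and $2\gamma$ for general OLP are new even when $B=1$. Some curvature assumption is needed, since Zhang \cite{Zhang} shows that a gap in the reward support can force regret of order $\log^2n$. Delay behaves differently for finitely supported distributions \cite{Xie}.

Our lower bounds adapt two classical tools. The first is duality with martingale multipliers \cite{RW,BSS}. The multiplier we choose is modeled on the self-adjusting control of Jasin \cite{Jasin}. The second is the integration by parts behind the van Trees inequality \cite{GL}. Geometric update schedules appear in \cite{AWY,Ma}.

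Section~\ref{sec:prelim} gives the assumptions and basic estimates. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves Theorems~\ref{thm:lower}--\ref{thm:learn}. Section~\ref{sec:exp} compares the constant with published simulations, and Section~\ref{sec:conc} concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Order $j$ is a pair $z_j=(r_j,a_j)$ of a reward and a consumption vector. The offline reward is
\[
R_n^*=\max\Big\{\sum_{j=1}^nr_jx_j:\ \sum_{j=1}^na_jx_j\le b_0,\ x\in[0,1]^n\Big\}.
\]
A policy $\pi$ with decisions $x_j\in\{0,1\}$ has inventory $b_t=b_0-\sum_{j\le t}a_jx_j$ and regret $\Reg_n(\pi)=\E[R_n^*-\sum_jr_jx_j]$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_s=(\E|Y|^s)^{1/s}$. Logarithms are natural.

\begin{assumption}\label{as:1}
(a) The $z_j$ are i.i.d.\ with law $P$, and $0\le r_j\le\bar r$, $a_j\in\mathbb R^m_+$, $|a_j|\le\bar a$.\\
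(b) $b_0=nd_0$, and the smallest entry $d_{\min}$ of $d_0$ is positive.
\end{assumption}

For $p\in\mathbb R^m$ define
\[
x_j(p)=\one\{r_j>a_j^Tp\},\qquad \mu(p)=\E[a_1x_1(p)],\qquad g(p)=d_0^Tp+\E(r_1-a_1^Tp)^+.
\]

\begin{assumption}\label{as:2}
(a) $g$ has a minimizer $p^*$ over $\mathbb R^m_+$ whose smallest entry $p_{\min}$ is positive.\\
(b) Given $a_1$, the reward $r_1$ has a density $f(\cdot|a_1)\le\beta$.\\
(c) $D(q):=g(p^*+q)-g(p^*)=\frac12q^THq+o(|q|^2)$ as $q\to0$, with $H$ positive definite.
\end{assumption}

These follow from Assumptions 1 and 2 of \cite{XGY}. Unlike that paper, we allow zero entries in $a_j$ and need second-order smoothness only at $p^*$.

By (b), $g$ is differentiable with $\nabla g=d_0-\mu$, so $\mu(p^*)=d_0$. Put
\[
\Delta_j=r_j-a_j^Tp^*,\quad x_j^\circ=x_j(p^*),\quad \xi_j=a_jx_j^\circ-d_0,\quad \Sigma=\E[\xi_1\xi_1^T],\quad \gamma=\tfrac12\tr(H^{-1}\Sigma).
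\]
With $|v|_*^2=v^TH^{-1}v$ we have $\E\xi_1=0$ and $\E|\xi_1|_*^2=2\gamma$. Also $\Sigma_{11}>0$, and hence $\gamma>0$. Indeed, $\Sigma_{11}=0$ would force $x_1^\circ=1$ almost surely, and then $D(q)=0$ for all $q\le0$, contrary to (c).

\paragraph{Loss.} Let $\ell_j=\Delta_j(x_j^\circ-x_j)=|\Delta_j||x_j-x_j^\circ|$. Substituting $r_j=\Delta_j+a_j^Tp^*$ gives
\begin{equation}\label{eq:identity}
\sum_{j=1}^n(d_0^Tp^*+\Delta_j^+)-\sum_{j=1}^nr_jx_j=\sum_{j=1}^n\ell_j+b_n^Tp^*.
\end{equation}
We call the expectation of either side the \emph{loss} $L(\pi)$. Define
\[
\psi_j(q)=\max_{x\in[0,1]}(\Delta_j-a_j^Tq)(x-x_j^\circ)=(\Delta_j-a_j^Tq)^+-(\Delta_j-a_j^Tq)x_j^\circ .
\]
This function is $\bar a$-Lipschitz, and it vanishes at $q=0$ and whenever $|\Delta_j|>\bar a|q|$. Therefore, for every $q$,
\begin{equation}\label{eq:fenchel}
\ell_j+q^Ta_j(x_j-x_j^\circ)\ge-\psi_j(q),\qquad \E\psi_j(q)=D(q)\le2\beta\bar a^2|q|^2.
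\end{equation}

\paragraph{Error term and constants.} The ratio $|D(q)-\frac12q^THq|/|q|^2$ is bounded and tends to $0$ with $q$. We may thus fix a concave nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:omega}
|D(q)-\tfrac12q^THq|\le|q|^2\omega(|q|)\quad\text{for all }q.
\end{equation}
Our error term is
\[
\Err=1+\int_B^n\omega(t^{-1/2})\frac{dt}t\ \le\ 1+\int_1^K\omega(t^{-1/2})\frac{dt}t .
\]
It is $o(\log K)$ uniformly in $B$. If $g$ has a H\"older continuous Hessian near $p^*$, we can take $\omega(u)$ proportional to a power of $u$, and then $\Err=O(1)$.

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $K$, the policy, or the parameters $M,\eta,J$ below. Outside Theorem~\ref{thm:rules}, they depend only on $m,\bar r,\bar a,\beta,d_0,\omega$ and on lower bounds for $p_{\min}$ and the least eigenvalue of $H$.

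We use three standard facts. First, by Burkholder's inequality, a martingale $Y$ started at $0$ with increments bounded by $c_i$ has $\|Y\|_4^2\le C\sum_ic_i^2$. Second, concavity gives $\omega(y)\le(1+y/v)\omega(v)$, so
\begin{equation}\label{eq:mom}
\|Y\|_4\le Cv\quad\Longrightarrow\quad\E[|Y|^2\omega(|Y|)]\le Cv^2\omega(v).
\end{equation}
Third, call a measurable map $\phi$ from orders to $\{0,1\}$ a \emph{rule}, and let $\bar\ell(\phi)=\E[|\Delta_1||\phi(z_1)-x_1^\circ|]$. For every $u>0$ we have $\Prob\{\phi(z_1)\ne x_1^\circ\}\le2\beta u+\bar\ell(\phi)/u$. Hence
\begin{equation}\label{eq:margin}
\Prob\{\phi(z_1)\ne x_1^\circ\}\le C\,\bar\ell(\phi)^{1/2}.
\end{equation}
We write $\bar\ell(p)$ when $\phi$ is the threshold rule with price $p$.

\paragraph{Empirical prices.} For a sample $z_1,\dots,z_N$, let $p_N^*(d)$ be any minimizer over $p\ge0$ of $d^Tp+\frac1N\sum_j(r_j-a_j^Tp)^+$. Let $\mu_N(p)=\frac1N\sum_ja_jx_j(p)$ and
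\[
Z_N=\sup_p|(\mu_N-\mu)(p)|,\qquad Z_N(v)=\sup_{|p-p^*|<v}|(\mu_N-\mu)(p)-(\mu_N-\mu)(p^*)|.
\]
For $N=\infty$, averages are replaced by expectations, so $\mu_\infty=\mu$ and $Z_\infty=0$.

\begin{lem}\label{lem:emp}
$\|Z_N\|_8\le CN^{-1/2}$ and $\|Z_N(v)\|_2\le C(v/N)^{1/2}$.
\end{lem}

This is an instance of the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{VW}. For a pointwise measurable VC-subgraph class with envelope $F$, and for $s\ge2$, the supremum of the centered empirical averages has $L^s$ norm at most $C\|F\|_sN^{-1/2}$, where $C$ depends only on $s$ and the VC index. Our classes are formed coordinatewise from indicators of half-spaces by multiplying by, and subtracting, a fixed function. Their envelopes are $\bar a$ and $\bar a\one\{|\Delta_1|\le\bar av\}$.

\begin{lem}\label{lem:price}
Let $\Pi=\{p\ge0:|p|\le2\bar r/d_{\min}\}$.
\begin{enumerate}
\item[(a)] For $p\in\Pi$ and $u=d_0-\mu(p)$,
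\[
D(p-p^*)\ge c|p-p^*|^2,\qquad|p-p^*|\le C|u|,\qquad\bar\ell(p)\le\tfrac12|u|_*^2+C|u|^2\omega(|u|)\le C|u|^2.
\]
\end{enumerate}
There is a constant $\delta\in(0,d_{\min}/2]$ such that, almost surely, the following hold for all $d$ with $|d-d_0|\le\delta$ and every choice of $\hat p=p_N^*(d)$.
\begin{enumerate}
\item[(b)] $\hat p\in\Pi$ and $|\mu_N(\hat p)-d|\le C(N^{-1}+Z_N^2)$. For $N=\infty$ this reads $\mu(\hat p)=d$.
\item[(c)] If $N<\infty$, the decisions $x_j=x_j(\hat p)$ on the sample itself leave $b:=Nd-\sum_ja_jx_j\ge0$, and
\[
\sum_{j=1}^N\ell_j+b^Tp^*\le C\big(1+N|d-d_0|^2+NZ_N^2\big).
\]
\end{enumerate}
\end{lem}

The proof is in the appendix. Parts (b) and (c) hold path by path, so $d$ may depend on the sample and the price may be applied to the orders that produced it. This replaces the leave-some-out analysis of \cite{XGY}, which is where their ray assumption is used.

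Weak duality gives $\E R_n^*\le ng(p^*)$. Part (c) with $N=n$ and $d=d_0$, together with \eqref{eq:identity}, gives $\E R_n^*\ge ng(p^*)-C$. Thus
\begin{equation}\label{eq:regloss}
L(\pi)-C\le\Reg_n(\pi)\le L(\pi).
\end{equation}

\section{Online Linear Programming with Batching}\label{sec:results}
Let $n=KB$ with $K\ge2$. The $\sigma$-algebra $\mathcal F_0$ holds any historical data and random seed, and is independent of the orders. Let $\mathcal F_k$ be generated by $\mathcal F_0$ and $z_1,\dots,z_{kB}$. A policy is \emph{feasible} if $b_n\ge0$ almost surely and $x_j$ is $\mathcal F_k$-measurable for $(k-1)B<j\le kB$.

\subsection{Regret Lower Bound}
\begin{thm}\label{thm:lower}
Under Assumptions~\ref{as:1} and \ref{as:2}, for all $m$, $B$ and $K$, every feasible policy, including one that knows $P$, satisfies
\[
\Reg_n(\pi)\ge\gamma\log K-C\Err .
\]
\end{thm}
The proofs in \cite{Bray,XGY} first show that the inventory of an optimal policy stays near its fluid path. We instead construct one martingale price from the orders alone, and it bounds all policies at once.

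\subsection{Algorithms for OLP with Batching}
Suppose that $M\in\{0,1,\dots,\infty\}$ independent historical samples from $P$ are available, where $M=\infty$ means that $P$ is known. For $\eta\in[0,1]$ define update times $s_0=0$, $s_1=B$ and
\[
s_k=s_{k-1}+B\max\Big\{1,\Big\lfloor\frac{\eta\min\{s_{k-1},n-s_{k-1}\}}{2B}\Big\rfloor\Big\},
\]
stopping at the index $J$ with $s_J=n-B$. Such an index exists because each step is a multiple of $B$ and at most half of the remaining horizon. Each step is at least $\frac\eta4\min\{s_{k-1},n-s_{k-1}\}$, so $J\le\min\{K-1,C\eta^{-1}\log K\}$.

\begin{algorithm}[ht]
\caption{The policy $\pi_{M,\eta}$}
\begin{algorithmic}[1]
\For{$k=1,\dots,J$}
\State Set $d_{k-1}=b_{s_{k-1}}/(n-s_{k-1})$.
\If{$k=1$ and $M<B$}
\State Wait for the first batch and compute $p_1=p_B^*(d_0)$ from it.
\Else
\State Compute $p_k=p^*_{M+s_{k-1}}(d_{k-1})$ from the historical samples and $z_1,\dots,z_{s_{k-1}}$.
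\EndIf
\State For $s_{k-1}<j\le s_k$, set $x_j=x_j(p_k)\one\{a_j\le b_{j-1}\}$.
\EndFor
\State Wait for the last batch, compute $\hat p=p_B^*(b_{n-B}/B)$ from it, and set $x_j=x_j(\hat p)$ for $j>n-B$.
\end{algorithmic}
\end{algorithm}

The last step is feasible by complementary slackness. If $M=\infty$ and a resource is exhausted, a minimizer may fail to exist, and any price can then be used. The policies $\pi_{B,0}$ and $\pi_{0,0}$ are the algorithms $\pi_1$ and $\tilde\pi_1$ of \cite{XGY}. Define
\[
\Gamma_M=\log K+\log\frac{M+n}{M+B},\qquad\Gamma_\infty=\log K.
\]

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{as:1} and \ref{as:2}, for all $m$, $B$, $K$, $M$ and $\eta$,
\[
\Reg_n(\pi_{M,\eta})\le(1+\eta)\gamma\,\Gamma_M+C\Err .
\]
\end{thm}

Together with Theorem~\ref{thm:lower}, this gives for a known distribution
\[
\Big|\inf_\pi\Reg_n(\pi)-\gamma\log K\Big|\le C\Err .
\]
So when $\Err=O(1)$, delaying every batch gains only a constant over delaying the last batch. With no data at all, $\Reg_n(\pi_{0,0})\le2\gamma\log K+C\Err$. Taking $\eta=\min\{1,1/\log K\}$ changes these bounds by at most $2\gamma$ and uses $O(\log^2K)$ updates.

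\subsection{The Cost of Learning}
A policy tailored to one distribution pays nothing for learning at that distribution. A lower bound on the cost of learning must therefore range over a family, and we show that an arbitrarily small family is enough.

\begin{assumption}\label{as:3}
There is an open ball around $p^*$ on which $p\mapsto f(a^Tp|a)$ is continuous for almost every $a$.
\end{assumption}

\begin{thm}\label{thm:learn}
Let $P$ satisfy Assumptions~\ref{as:1}--\ref{as:3} and let $\epsilon>0$. There are a family $\{P_\theta\}$ and a constant $C_\epsilon$ with the following properties.
\begin{enumerate}
\item[(a)] The $P_\theta$ satisfy Assumptions~\ref{as:1}--\ref{as:3} with the same $d_0$, common constants and a common $\omega$. Moreover $|dP_\theta/dP-1|\le\epsilon$ and $|\gamma(P_\theta)-\gamma|\le\epsilon$.
\item[(b)] For all $B$, $K$ and $M<\infty$, every feasible policy that receives $M$ historical samples from $P_\theta$, and knows the family but not $\theta$, satisfies
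\[
\sup_\theta\Reg_n^{P_\theta}(\pi)\ge(\gamma-\epsilon)\Gamma_M-C_\epsilon .
\]
\end{enumerate}
\end{thm}

By (a) and Theorem~\ref{thm:upper}, $\pi_{M,0}$ has regret at most $(\gamma+\epsilon)\Gamma_M+o(\log K)$ on the whole family. It is therefore locally asymptotically minimax for every $M$. For $M\le B$ we have $\Gamma_M=2\log K+O(1)$, so the optimal coefficient is $2\gamma$.

\subsection{Infrequent Re-solving and Updating}
Let $\mathcal G_t$ be generated by $\mathcal F_0$ and $z_1,\dots,z_t$. A \emph{$J$-rule policy} chooses $(\mathcal G_t)$-stopping times $0=\tau_0\le\dots\le\tau_J=n-B$ and $\mathcal G_{\tau_{i-1}}$-measurable rules $\phi_i$. It sets
\[
x_j=\phi_i(z_j)\one\{a_j\le b_{j-1}\}\quad\text{for }\tau_{i-1}<j\le\tau_i,
\]
and allocates the last batch in any feasible way. It may know $P$.

\begin{thm}\label{thm:rules}
Under Assumptions~\ref{as:1} and \ref{as:2}, there are $c,C>0$ depending only on $P$ and $d_0$ such that, for all $B$, $K$ and $1\le J\le\log K$,
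\[
cJ\Lambda-C\le\inf_{J\text{-rule }\pi}\Reg_n(\pi)\le CJ\Lambda,\qquad\text{where }\Lambda=\min\{K^{1/J},n^{1/(J+1)}\}.
\]
\end{thm}

The proof is in the appendix. The case $J=1$ shows that the bound $O(\min\{K,\sqrt n\})$ in Proposition 2 of \cite{XGY} is tight. Since $J\Lambda\ge JK^{1/(2J)}\ge(\log K)^2/(8J)$, regret $O(\log K)$ requires $J=\Omega(\log K)$. Conversely, $\pi_{B,1}$ uses $O(\log K)$ rules and has regret $O(\log K)$ without knowing $P$.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:lower}}
We prove a stronger statement that is needed again later: for every integer $0\le k_1<K$ and every feasible policy,
\begin{equation}\label{eq:late}
\E\Big[\sum_{j>k_1B}\ell_j+b_n^Tp^*\Big]\ge\gamma\log(K-k_1)-C\Err .
\end{equation}
The theorem follows from the case $k_1=0$ and \eqref{eq:regloss}.

\paragraph{Step 1: a martingale price.} Let $N_k=(K-k+1)B$, and let $Y_k$ be the sum of the $\xi_j$ in batch $k$. Fix the least integer $k_0\ge4\bar a\|H^{-1}\|/p_{\min}$. Set $Q_0=0$ and
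\[
Q_k=Q_{k-1}+I_k\frac{H^{-1}Y_k}{N_k},\qquad I_k=\one\{k_1<k\le K-k_0,\ |Q_{k-1}|\le p_{\min}/2\}.
\]
This is an $(\mathcal F_k)$-martingale. Since $|Y_k|\le2\bar aB$, its increments have norm at most $p_{\min}/2$. Hence $|Q_k|\le p_{\min}$ and $p^*+Q_K\ge0$. Viewed order by order, it is a martingale with increments at most $C/N_l$ in batch $l$, so
\begin{equation}\label{eq:Qmom}
\|Q_k\|_4^2\le C\sum_{l\le k}B/N_l^2\le C/N_k .
\end{equation}

\paragraph{Step 2: duality.} We have $b_n=-\sum_j\xi_j-\sum_ja_j(x_j-x_j^\circ)\ge0$. Therefore
\[
b_n^Tp^*\ge-Q_K^Tb_n=\sum_kQ_K^TY_k+\sum_jQ_K^Ta_j(x_j-x_j^\circ).
\]
Take expectations. In each term from batch $k$, the factor multiplying $Q_K$ is $\mathcal F_k$-measurable, so $Q_K$ can be replaced by $Q_k$. The terms with $k\le k_1$ then vanish. By \eqref{eq:fenchel}, the left side of \eqref{eq:late} is at least
\begin{equation}\label{eq:cert}
\sum_k\E[Q_k^TY_k]-\sum_k\ \sum_{j\text{ in batch }k}\E\psi_j(Q_k).
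\end{equation}

\paragraph{Step 3: evaluation.} Put $V=\sum_k\E[I_k]B/N_k$. Orthogonality of martingale increments and the identity $\sum_{k\ge l}B=N_l$ give
\[
\sum_k\E[Q_k^TY_k]=2\gamma V,\qquad\sum_k\frac B2\E[Q_k^THQ_k]=\sum_kB\sum_{l\le k}\E[I_l]\frac{\gamma B}{N_l^2}=\gamma V .
\]
For $j$ in batch $k$, let $Q_k^j=Q_k-I_kH^{-1}\xi_j/N_k$. The pair $(Q_k^j,I_k)$ is independent of $z_j$. Hence $\E[(Q_k^j)^THQ_k^j]\le\E[Q_k^THQ_k]$. Also $\|Q_k^j\|_4\le CN_k^{-1/2}$ by \eqref{eq:Qmom}. The Lipschitz and vanishing properties of $\psi_j$ give
\[
\psi_j(Q_k)\le\psi_j(Q_k^j)+\frac C{N_k}\one\{|\Delta_j|\le\bar a|Q_k^j|+C/N_k\}.
\]
By independence, the density bound, \eqref{eq:omega} and \eqref{eq:mom},
\[
\E\psi_j(Q_k)\le\E D(Q_k^j)+CN_k^{-3/2}\le\tfrac12\E[Q_k^THQ_k]+C\frac{\omega(N_k^{-1/2})}{N_k}+CN_k^{-3/2}.
\]
The last two terms sum over all orders to at most $C\Err$. So \eqref{eq:cert} is at least $\gamma V-C\Err$.

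Finally, \eqref{eq:Qmom} gives $\E I_k\ge1-C/N_k$ for $k_1<k\le K-k_0$. Thus
\[
V\ge\sum_{i=k_0+1}^{K-k_1}\Big(\frac1i-\frac C{i^2}\Big)\ge\log(K-k_1)-C,
\]
which proves \eqref{eq:late}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Call $(s_{k-1},s_k]$ \emph{cell} $k$. Write $B_k=s_k-s_{k-1}$ and $n_k=n-s_k$, so that $n_{k-1}\le2n_k$. For $k\ge2$ put $S_k=M+s_{k-1}$ and $h_k=\min\{s_{k-1},n_{k-1}\}$. Then $B_k\le\min\{s_{k-1},n_k\}$, so $t$ and $n-t$ each vary by a factor of at most $2$ on cell $k$. Comparison with integrals over $[B,n-B]$ gives
\begin{equation}\label{eq:sums}
\sum_{k=2}^JB_k\Big(h_k^{-9/8}+(s_{k-1}n_{k-1})^{-1/2}+n^{-1/4}n_{k-1}^{-3/4}\Big)\le C,\qquad\sum_{k=2}^JB_k\frac{\omega(h_k^{-1/2})}{h_k}\le C\Err .
\end{equation}

\paragraph{Step 1: the stopped inventory.} Let $A_k=\sum_{j\text{ in cell }k}a_jx_j(p_k)$. Set $e_0=0$ and
\[
e_k=e_{k-1}+I_k\frac{B_kd_{k-1}-A_k}{n_k},\qquad I_k=\one\{|e_{k-1}|\le\delta\}.
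\]
Let $\kappa$ be the first $k\le J$ with $|e_k|>\delta$, and $\kappa=\infty$ if there is none. The sequence $e_k$ is constant from $\kappa$ on.

For $k<\kappa$, the budget check blocks no order in cells $1,\dots,k$, and $b_{s_k}=n_k(d_0+e_k)$. Indeed, by induction $b_{s_{k-1}}-A_k=n_k(d_0+e_k)\ge0$, and consumption is nonnegative.

If $\kappa\le J$, the orders from cell $\kappa$ on and the leftover term contribute at most $Cn_{\kappa-1}\le2Cn_\kappa$ to \eqref{eq:identity}. If $\kappa=\infty$, Lemma~\ref{lem:price}(c) applies to the last batch. The price $p_1$ loses at most $C$ in expectation on the first cell. For $M<B$ this is Lemma~\ref{lem:price}(c). For $M\ge B$ it follows from Lemma~\ref{lem:price}(a), because Lemmas~\ref{lem:emp} and \ref{lem:price}(b) give $\|d_0-\mu(p_1)\|_4\le CB^{-1/2}$. For $k\ge2$, the pair $(I_k,p_k)$ is independent of the orders in cell $k$. Consequently
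\begin{equation}\label{eq:decomp}
L(\pi_{M,\eta})\le\sum_{k=2}^JB_k\E[I_k\bar\ell(p_k)]+C\Big(1+B\,\E|e_J|^2+\E[n_\kappa\one\{\kappa\le J\}]\Big).
\end{equation}

\paragraph{Step 2: moment bounds.} For $k\ge2$ let $\varepsilon_k=I_k(d_{k-1}-\mu(p_k))$ be the estimation error. Lemmas~\ref{lem:emp} and \ref{lem:price}(b) give $\|\varepsilon_k\|_4\le CS_k^{-1/2}\le Cs_{k-1}^{-1/2}$. Split $e_k=W_k+U_k$, where
\[
W_k=\sum_{l=2}^kI_l\frac{B_l\mu(p_l)-A_l}{n_l},\qquad U_k=e_1+\sum_{l=2}^k\frac{B_l\varepsilon_l}{n_l}.
\]
Order by order, $W$ is a martingale, so $\|W_k\|_4^2\le C\sum_{l\le k}B_l/n_l^2\le C/n_k$.

Next, $\|Bd_0-A_1\|_4\le C\sqrt B$. For $M<B$ this is Lemma~\ref{lem:price}(b), since $A_1=B\mu_B(p_1)$. For $M\ge B$ it follows from the bound on $d_0-\mu(p_1)$ and the independence of $p_1$ from the first batch. Hence $\|e_1\|_4\le Cn^{-1/2}$ and
\[
\|U_k\|_4\le\frac C{\sqrt n}+C\int_0^{s_k}\frac{dt}{\sqrt t\,(n-t)}\le\frac C{\sqrt n}\Big(1+\log\frac n{n_k}\Big)\le C(n\,n_k)^{-1/4}.
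\]
It follows that $\|e_k\|_4\le Cn_k^{-1/2}$ and $\Prob\{\kappa\le k\}=\Prob\{|e_k|>\delta\}\le Cn_k^{-2}$. Since $n_J=B$, we get $B\,\E|e_J|^2\le C$ and
\[
\E[n_\kappa\one\{\kappa\le J\}]=B\,\Prob\{\kappa\le J\}+\sum_{k=2}^JB_k\Prob\{\kappa\le k-1\}\le C .
\]
Now put
\[
u_k=I_k(d_0-\mu(p_k))=\varepsilon_k-I_kW_{k-1}-I_kU_{k-1}.
\]
Then $\|u_k\|_4\le Ch_k^{-1/2}$, and Lemma~\ref{lem:price}(a) gives
\begin{equation}\label{eq:pk}
\|I_k(p_k-p^*)\|_4\le Ch_k^{-1/2}.
\end{equation}
Expanding the square and applying Cauchy--Schwarz to the cross terms, we find
\[
\E|u_k|_*^2\le\E|W_{k-1}|_*^2+\E|\varepsilon_k|_*^2+C(s_{k-1}n_{k-1})^{-1/2}+Cn^{-1/4}n_{k-1}^{-3/4}.
\]
Combining \eqref{eq:decomp}, Lemma~\ref{lem:price}(a), \eqref{eq:mom} and \eqref{eq:sums} yields
\begin{equation}\label{eq:two}
L(\pi_{M,\eta})\le\frac12\sum_{k=2}^JB_k\E|W_{k-1}|_*^2+\frac12\sum_{k=2}^JB_k\E|\varepsilon_k|_*^2+C\Err .
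\end{equation}

\paragraph{Step 3: the inventory term.} By the density bound, $p\mapsto\operatorname{Cov}(a_1x_1(p))$ is Lipschitz. It equals $\Sigma$ at $p^*$. So \eqref{eq:pk} gives
\[
\E|W_k|_*^2\le\sum_{l=2}^k\frac{B_l}{n_l^2}\big(2\gamma+Ch_l^{-1/2}\big).
\]
Since $\sum_{k>l}B_k\le n_l$ and $n_l\ge h_l/2$, the first term of \eqref{eq:two} is at most $\gamma\sum_{l\ge2}B_l/n_l+C$ by \eqref{eq:sums}.

\paragraph{Step 4: the estimation term.} If $M=\infty$, then $\varepsilon_k=0$. Otherwise write $S=S_k\ge h_k$ and $v=h_k^{-1/4}$. Lemma~\ref{lem:price}(b) gives
\[
\big|\varepsilon_k-I_k(\mu_S-\mu)(p^*)\big|\le C(S^{-1}+Z_S^2)+Z_S(v)+2Z_S\one\{I_k|p_k-p^*|\ge v\}.
\]
The last event has probability at most $C/h_k$ by \eqref{eq:pk}. By Lemma~\ref{lem:emp} and H\"older's inequality, the right side has $L^2$ norm at most $CS^{-1/2}h_k^{-1/8}$. Since $\E|(\mu_S-\mu)(p^*)|_*^2=2\gamma/S$, we obtain $\E|\varepsilon_k|_*^2\le2\gamma/S_k+Ch_k^{-9/8}$. Therefore
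\[
L(\pi_{M,\eta})\le\gamma\sum_{k=2}^JB_k\Big(\frac1{n_k}+\frac1{S_k}\Big)+C\Err .
\]
For $t$ in cell $k$ we have
\[
\frac1{n_k}\le\frac{1+\eta}{n-t}+\frac{2B}{(n-t)^2},\qquad\frac1{S_k}\le\frac{1+\eta}{M+t}+\frac{2B}{t^2}.
\]
To see this, note that either $B_k=B$ or $B_k\le\eta\min\{s_{k-1},n_k\}$. Integrating over $[B,n-B]$ bounds the sum by $(1+\eta)\Gamma_M+4$. The theorem follows from \eqref{eq:regloss}.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}
We charge the first half of the horizon for learning and the second half for inventory fluctuations. Let $\alpha>0$ be small. In this proof, $o(1)$ denotes a quantity that tends to $0$ with $\alpha$, uniformly in $\theta,B,K,M$ and the policy. Constants $C_\alpha$ may depend on $\alpha$ and $P$.

\paragraph{Step 1: the family.} Let $\chi(y)=\min\{1,y^+/\alpha\}$ and
\[
w(r,a)=a\chi(r-a^Tp^*)-\E[a_1\chi(\Delta_1)],\qquad dP_\theta=(1+\theta^Tw)\,dP,\quad\theta\in[-\alpha,\alpha]^m.
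\]
The function $w$ is bounded, continuous and centered under $P$, and $\E|w(z_1)-\xi_1|^2\le C\alpha$. For small $\alpha$, the conditional reward density under $P_\theta$ is at most $3\beta$. We mark the objects defined from $P_\theta$ with a subscript $\theta$.

The minimizers of $g_\theta$ lie in $\Pi$, and $|g_\theta-g|\le C\alpha$ there. So Lemma~\ref{lem:price}(a) gives $|p_\theta^*-p^*|\le C\sqrt\alpha$. On the ball of Assumption~\ref{as:3}, dominated convergence gives
\[
\nabla^2g_\theta(p)=\E\big[a_1a_1^Tf(a_1^Tp|a_1)\big(1+\theta^Tw(a_1^Tp,a_1)\big)\big],
\]
which is jointly continuous in $(\theta,p)$. Hence $H_\theta=H+o(1)$. Also $\Sigma_\theta=\Sigma+o(1)$, so $\gamma_\theta=\gamma+o(1)$. Uniform continuity on a compact set supplies one modulus $\omega_\alpha$ for all $\theta$. This proves (a). Since $\omega_\alpha(u)\le\alpha+C_\alpha u$, we also have
\begin{equation}\label{eq:cubic}
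D_\theta(q)\le\tfrac12(1+o(1))\,q^THq+C_\alpha|q|^3 .
\end{equation}

\paragraph{Step 2: the second half.} Let $k_1=\lfloor K/2\rfloor$, and let $\ell_j^\theta$ be the loss of order $j$ relative to $p_\theta^*$. Apply \eqref{eq:late} under $P_\theta$. Its error term is at most $\alpha\log K+C_\alpha$, so
\begin{equation}\label{eq:half}
\E_\theta\Big[\sum_{j>k_1B}\ell_j^\theta+b_n^Tp_\theta^*\Big]\ge(\gamma-o(1))\log K-C_\alpha .
\end{equation}

\paragraph{Step 3: one order in the first half.} Draw $\theta$ from the density $\lambda(\theta)\propto\prod_i(\alpha^2-\theta_i^2)^4$. From now on $\E$ includes this average. Fix an order $j$ in batch $k\le k_1$ and put $N=M+kB$. Apart from $z_j$, the policy has seen $N-1$ samples $y_1,\dots,y_{N-1}$. Thus $x_j=\phi(z_j)$ for a rule $\phi$ determined by these samples and the random seed. Define
\[
W=\int a\phi\,(1+\theta^Tw)\,dP-d_0,\qquad U=\nabla\log\lambda(\theta)+\sum_{i=1}^{N-1}\frac{w(y_i)}{1+\theta^Tw(y_i)},\qquad q=\frac{H^{-1}U}N .
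\]
Given $\theta$, the pair $(\phi,q)$ is independent of $z_j$. Integrating \eqref{eq:fenchel} over $z_j$ shows that $\mathcal L:=\E\ell_j^\theta$ satisfies
\begin{equation}\label{eq:vt}
\mathcal L\ge-\E[q^TW]-\E D_\theta(q).
\end{equation}

The vector $U$ is the $\theta$-gradient of the log density of $(\theta,y_1,\dots,y_{N-1})$. The rule $\phi$ is not a function of $\theta$, and $\lambda$ vanishes on the boundary of the cube. Integration by parts in $\theta$ therefore gives
\[
-N\,\E[q^TW]=\E[\operatorname{div}_\theta(H^{-1}W)]=\E\int w^TH^{-1}a\,\phi\,dP .
\]
If $\phi$ were the threshold rule at $p^*$, the integral would be $\int w^TH^{-1}\xi\,dP=2\gamma+o(1)$. The threshold rules at $p^*$ and $p_\theta^*$ differ on a set of $P$-measure $o(1)$. The rule $\phi$ differs from the latter on a set of expected $P$-measure at most $C\sqrt{\mathcal L}$, by \eqref{eq:margin} under $P_\theta$, the bound $P\le2P_\theta$ and Jensen's inequality. Thus
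\[
-\E[q^TW]\ge\big(2\gamma-o(1)-C\sqrt{\mathcal L}\big)/N .
\]

Given $\theta$, the summands in $U$ are independent, bounded and centered, with covariance $\Sigma+o(1)$. The term $\nabla\log\lambda(\theta)$ has a finite third moment. Hence $\E|U|_*^2\le(2\gamma+o(1))N+C_\alpha$ and $\E|U|^3\le C_\alpha N^{3/2}$. By \eqref{eq:cubic},
\[
\E D_\theta(q)\le(\gamma+o(1))/N+C_\alpha N^{-3/2}.
\]
Substitute both bounds into \eqref{eq:vt}. Either $\mathcal L\ge\gamma/N$, or $\sqrt{\mathcal L}/N\le CN^{-3/2}$. In both cases
\[
\mathcal L\ge(\gamma-o(1))/N-C_\alpha N^{-3/2}.
\]

\paragraph{Step 4: summation.} We have
\[
\sum_{k=1}^{k_1}\frac B{M+kB}\ge\log\frac{M+(k_1+1)B}{M+B}\ge\log\frac{M+n}{M+B}-\log2,\qquad\sum_{k\ge1}\frac B{(M+kB)^{3/2}}\le C .
\]
Sum Step 3 over $j\le k_1B$ and add \eqref{eq:half}. The loss averaged over $\theta$ is then at least $(\gamma-o(1))\Gamma_M-C_\alpha$. Apply \eqref{eq:regloss} under each $P_\theta$ and take $\alpha$ small.\qed

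\section{Experiments and Discussions}\label{sec:exp}
We ran no new simulations, but the constant can be compared with Tables 1 and 2 of \cite{XGY}. There the reward and the entries of $a_1$ are independent and uniform on $[1,19]$, and every entry of $d_0$ is $5$.

For $m=1$, direct integration gives $p^*\approx0.787$, $H\approx7.05$ and $\Sigma\approx29.9$. For $m=4$, each entry of $p^*$ is about $0.234$. The eigenvalues of $H$ and $\Sigma$ are about $23.7$ and $100.4$ along the all-ones vector, and about $1.50$ and $14.45$ on its orthogonal complement. Both algorithms of \cite{XGY} have $M\le B$, so the relevant coefficient is $2\gamma$. The table shows the increase in their reported regret from $K=8$ to $K=128$ at $n=128000$, divided by $\log16$.

\begin{center}
\begin{tabular}{lccc}
\toprule
&$2\gamma$&slope for $\pi_{B,0}$&slope for $\pi_{0,0}$\\
\midrule
$m=1$&4.24&4.40&4.17\\
$m=4$&33.1&29.9&31.7\\
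\bottomrule
\end{tabular}
\end{center}

All four slopes are within ten percent of $2\gamma$, with no fitted parameter.

\section{Conclusion}\label{sec:conc}
To leading order, the regret of OLP with batching is the sum of two logarithms with the same coefficient $\gamma$. One comes from inventory fluctuations late in the horizon and is reduced by delaying the last batch. The other comes from estimation early in the horizon and is reduced by historical data or by delaying the first batch. Re-solving is asymptotically optimal for their sum.

Our results assume a known number of orders and a positive price for every resource. We have not treated the Poisson and large-support models of \cite{XGY}. Finding the constant in those models, and in degenerate problems where a binding resource has price zero, is left for future work.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:price}}
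(a) Put $q=p-p^*$. By \eqref{eq:omega}, $D(q)\ge c|q|^2$ on a small ball. By convexity, $D(q)\ge c|q|$ outside it. Since $\Pi$ is bounded and $\nabla D(q)=u$,
\begin{equation}\label{eq:growth}
c_0|q|^2\le D(q)\le q^Tu\quad\text{for }p\in\Pi,
\end{equation}
with a constant $c_0>0$. Thus $|q|\le|u|/c_0$. Expanding the definition of $D$ gives $\bar\ell(p)=q^Tu-D(q)$. Hence
\[
\bar\ell(p)\le q^Tu-\tfrac12q^THq+|q|^2\omega(|q|)\le\tfrac12|u|_*^2+C|u|^2\omega(|u|).
\]
This is at most $C|u|^2$ because $|u|\le2\bar a$.

(b) Take $\delta=\min\{d_{\min}/2,c_0p_{\min}/3\}$, and let $\hat g$ be the objective defining $\hat p$. Then $d^T\hat p\le\hat g(\hat p)\le\hat g(0)\le\bar r$, so $\hat p\in\Pi$.

Almost surely, no $p$ satisfies $r_j=a_j^Tp$ for $m+1$ orders. Indeed, given the consumption vectors, the corresponding $m+1$ rewards have a joint density and would have to lie in a subspace of dimension at most $m$. So optimality provides a subgradient $\nu$ of $\hat g$ at $\hat p$ with
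\[
|\nu-(d-\mu_N(\hat p))|\le m\bar a/N,\qquad\nu^T(p-\hat p)\ge0\quad\text{for all }p\ge0.
\]
Put $q=\hat p-p^*$ and $\bar Z=Z_N+m\bar a/N$. Since $\nu^Tq\le0$, \eqref{eq:growth} gives $c_0|q|^2\le q^T(d_0-\mu(\hat p)-\nu)$. Therefore
\begin{equation}\label{eq:dist}
|\hat p-p^*|\le(|d-d_0|+\bar Z)/c_0 .
\end{equation}
If $\bar Z\le\delta$, every entry of $\hat p$ is positive. Then $\nu=0$ and $|\mu_N(\hat p)-d|\le m\bar a/N$. If $\bar Z>\delta$, then $|\mu_N(\hat p)-d|\le C\le C\bar Z^2/\delta^2$. Both cases give the claim. The same argument applies with $\bar Z=0$ when $N=\infty$.

(c) By complementary slackness, $x_j(\hat p)$ is at most the $j$th entry of an optimal primal solution, with equality except at the at most $m$ ties. Hence $b\ge0$ and $\sum_jr_jx_j\ge N\hat g(\hat p)-m\bar r$. The vector $d-\mu_N(p^*)$ is a subgradient of $\hat g$ at $p^*$. So the identity \eqref{eq:identity} for this sample gives
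\[
\sum_j\ell_j+b^Tp^*\le m\bar r+N\big(\hat g(p^*)-\hat g(\hat p)\big)\le m\bar r+N\,|d-\mu_N(p^*)|\,|\hat p-p^*| .
\]
Now use $|d-\mu_N(p^*)|\le|d-d_0|+Z_N$ and \eqref{eq:dist}.\qed

\subsection{Proof of Theorem~\ref{thm:rules}: Lower Bound}
Fix a $J$-rule policy with loss $L$, and let $\sigma_t=b_t-(n-t)d_0$. Let $T$ be the first $t\ge0$ at which
\[
t=n-B,\qquad\text{or}\qquad n-t\le1+2J\bar a/\delta,\qquad\text{or}\qquad|\sigma_t|>\delta(n-t)/J .
\]
For $t<T$, every entry of $b_t$ is at least $\delta(n-t)\ge\bar a$. So no order $j\le T$ is blocked. Since $\sigma_0=0$ and $|\sigma_t-\sigma_{t-1}|\le2\bar a$, we have $|\sigma_t|\le3\delta(n-t)/J$ for all $t\le T$.

On the event $\{\tau_{i-1}\ge T\}$, reset $\phi_i$ to a fixed rule. Then replace each $\tau_i$ by $\tau_i\wedge T$. This preserves the measurability conditions and makes $\tau_J=T$. Define
\[
N_i=n-\tau_i,\qquad\mathcal I=\{i:N_i\le N_{i-1}/2\}\cup\{J\},\qquad y_i=\frac{|\sigma_{\tau_i}|}{\sqrt{N_i}}\one\{i\in\mathcal I\},
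\]
\[
w_i=(\tau_i-\tau_{i-1})\bar\ell(\phi_i),\qquad X=1+\frac1J\sum_{i=1}^J(y_i^2+w_i).
\]

\paragraph{Step 1: $\E X\le1+CL/J$.} Each rule is chosen before the orders it decides, so $\E\sum_iw_i\le L$. For a constant $0<\rho\le p_{\min}/(3\delta)$, set
\[
q_i=\rho\frac{\sigma_{\tau_i}}{N_i}\one\{i\in\mathcal I\},\qquad Q_j=\sum_iq_i\one\{\tau_i<j\}.
\]
Then $Q_j$ is $\mathcal G_{j-1}$-measurable and $|Q_j|\le p_{\min}$. From $\sigma_t=b_n+\sum_{j>t}[\xi_j+a_j(x_j-x_j^\circ)]$ we get
\[
\rho\sum_iy_i^2=\sum_iq_i^T\sigma_{\tau_i}=Q_n^Tb_n+\sum_jQ_j^T\xi_j+\sum_jQ_j^Ta_j(x_j-x_j^\circ).
\]
Here $Q_n^Tb_n\le b_n^Tp^*$, and the middle sum has mean zero. Applying \eqref{eq:fenchel} with $q=-Q_j$ gives
\[
\rho\,\E\sum_iy_i^2\le L+C\,\E\sum_j|Q_j|^2.
\]
Along $\mathcal I\setminus\{J\}$ the numbers $N_i$ at least halve at each step. So the square roots in the next display have bounded row sums, and
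\[
\sum_j|Q_j|^2\le\sum_{i,l}|q_i||q_l|\min\{N_i,N_l\}=\rho^2\sum_{i,l\in\mathcal I}y_iy_l\sqrt{\frac{\min\{N_i,N_l\}}{\max\{N_i,N_l\}}}\le C\rho^2\sum_iy_i^2 .
\]
Choosing $\rho$ small gives $\E\sum_iy_i^2\le CL$.

\paragraph{Step 2: a long phase is costly.} We construct $G_i\ge1$ with $\E\log G_i\le C$ and
\begin{equation}\label{eq:ratio}
N_{i-1}/N_i\le CG_i(1+y_i^2+w_i).
\end{equation}
The inequality is trivial when $N_i>N_{i-1}/2$, so we check it only when $N_i\le N_{i-1}/2$.

By \eqref{eq:margin}, there is $\ell_0>0$ such that the first coordinate of $a_1\phi(z_1)$ has variance at least $\Sigma_{11}/2$ whenever $\bar\ell(\phi)\le\ell_0$. If $\bar\ell(\phi_i)>\ell_0$, take $G_i=1$. Then \eqref{eq:ratio} follows from $w_i\ge\ell_0N_{i-1}/2$.

If $\bar\ell(\phi_i)\le\ell_0$, consider the final deviation that would result from keeping $\phi_i$ to the end with no budget check:
\[
\hat\sigma_i=\sigma_{\tau_{i-1}}-\sum_{j>\tau_{i-1}}\big(a_j\phi_i(z_j)-d_0\big)=\sigma_{\tau_i}-N_iv_i-\zeta_i .
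\]
Here $v_i=\int a\phi_i\,dP-d_0$ and $\zeta_i=\sum_{j>\tau_i}(a_j\phi_i(z_j)-d_0-v_i)$. We have $\E[|\zeta_i|^2\mid\mathcal G_{\tau_i}]\le\bar a^2N_i$, and \eqref{eq:margin} gives $|v_i|^2\le C\bar\ell(\phi_i)$.

Conditionally on $\mathcal G_{\tau_{i-1}}$, the Berry--Esseen theorem for the first coordinate gives $\Prob\{|\hat\sigma_i|\le u\}\le C(u+1)/\sqrt{N_{i-1}}$. Hence
\[
G_i'=\max\Big\{1,\frac{N_{i-1}}{1+|\hat\sigma_i|^2}\Big\}\le N_{i-1}
\]
has conditional tail $\Prob\{G_i'>y\}\le C/\sqrt y$ for $y\ge1$. Take $G_i=G_i'(1+|\zeta_i|^2/N_i)$, so that $\E\log G_i\le C$. Then
\[
\frac{N_{i-1}}{N_i}\le G_i'\,\frac{1+|\hat\sigma_i|^2}{N_i}\le G_i'\Big(1+3y_i^2+3N_i|v_i|^2+\frac{3|\zeta_i|^2}{N_i}\Big).
\]
Since $N_i\le\tau_i-\tau_{i-1}$, we have $N_i|v_i|^2\le Cw_i$. This proves \eqref{eq:ratio}.

\paragraph{Step 3: multiplying over the phases.} By \eqref{eq:ratio} and the arithmetic--geometric mean inequality,
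\[
n/N_J\le(CX)^J\prod_iG_i .
\]
If $T=n-B$, the left side equals $K$. Otherwise the definition of $T$ gives $N_J\le CJ$ or $N_J\le J^2y_J^2/\delta^2$. In either event $N_J\le CJ^3X$, and so $n\le J^3(CX)^{J+1}\prod_iG_i$. Since $J^{3/(J+1)}\le C$ and $G_i\ge1$, in all cases
\[
\Lambda\le CX\Big(\prod_iG_i\Big)^{1/J}.
\]
Take logarithms and expectations. Jensen's inequality gives $\Lambda\le C\,\E X$, so Step 1 yields $cJ\Lambda\le J+CL$. Finally, $J\le\log K\le C(L+1)$ by Theorem~\ref{thm:lower} and $\gamma>0$. Thus $L\ge cJ\Lambda-C$, and \eqref{eq:regloss} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:rules}: Upper Bound}
Since $J\le\log K$, we have $\Lambda\ge K^{1/(2J)}\ge e^{1/2}$. Let $n_i=\lceil n\Lambda^{-i}\rceil$ for $0\le i<J$, and let $n_J=B\le n_{J-1}$. Then $n_{i-1}/n_i\le2\Lambda$ for $i<J$. For $i=J$, either $n_{J-1}/n_J\le2\Lambda$ or $n_{J-1}\le2\Lambda^2$, according to which term defines $\Lambda$. Thus
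\begin{equation}\label{eq:sched}
\min\{n_{i-1}/n_i,\sqrt{n_{i-1}}\}\le2\Lambda\qquad(1\le i\le J).
\end{equation}
Phase $i$ consists of the orders $n-n_{i-1}<j\le n-n_i$. Let $d$ be the inventory at its start divided by $n_{i-1}$. The policy uses the price $p_i=p_\infty^*(d)$ if $|d-d_0|\le\delta$, and $p_i=p^*$ otherwise. It treats the last batch as $\pi_{M,\eta}$ does.

Run these phases with the budget check removed, and let $\sigma_t$ be the resulting inventory minus $(n-t)d_0$. Let $T$ be the first $t$ with $|\sigma_t|>\delta(n-t)$ or $t=n-B$. This run agrees with the real one on all orders $j<T$. It also agrees on order $T$ if $|\sigma_T|\le\delta(n-T)$.

For $t$ in phase $i$, let $Y_{i,t}$ be the sum of $\mu(p_i)-a_jx_j(p_i)$ over the orders $j\le t$ of that phase, and let $Y_i^*=\max_t|Y_{i,t}|$. Doob's inequality gives $\E(Y_i^*)^2\le Cn_{i-1}$. Put $e_i=\sum_{l\le i}Y_{l,n-n_l}/n_l$, where empty sums are zero. By orthogonality, for $i<J$,
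\begin{equation}\label{eq:ei}
n_i\E|e_i|^2\le C\sum_{l\le i}\frac{n_{l-1}}{n_l}\cdot\frac{n_i}{n_l}\le C\Lambda\sum_{l\le i}\Lambda^{l-i}\le C\Lambda .
\end{equation}
Lemma~\ref{lem:price}(b) and induction show that, for $t\le T$ in phase $i$,
\[
\mu(p_i)=d_0+e_{i-1},\qquad\sigma_t=(n-t)e_{i-1}+Y_{i,t}.
\]
The event $\{j\le T\}$ is determined before order $j$ arrives. So by Lemma~\ref{lem:price}(a) and \eqref{eq:ei}, the orders $j\le T$ of this run have total expected loss at most $C\sum_in_{i-1}\E|e_{i-1}|^2\le CJ\Lambda$.

Put $N=n-T$. If $|\sigma_T|>\delta N$, the real loss from order $T$ on, including the leftover term, is at most $C(N+1)$. Otherwise $N=B$, and by Lemma~\ref{lem:price}(c) the last batch and the leftover have conditional expected loss at most $C(1+|\sigma_T|^2/B)$. Both bounds are at most $C+C\min\{|\sigma_T|^2/N,N\}$. If $T$ lies in phase $i$, then
\[
\min\{|\sigma_T|^2/N,N\}\le2n_{i-1}|e_{i-1}|^2+2\min\{(Y_i^*)^2/n_i,\ Y_i^*\}.
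\]
By \eqref{eq:sched} and \eqref{eq:ei}, the right side has expectation at most $C\Lambda$. Summing over $i$ bounds the loss by $CJ\Lambda$, and \eqref{eq:regloss} gives the same bound for the regret.\qed

\end{document}
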